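# A Short Convergence Proof for Gradient Descent on Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hauptmann, Korolev and Thorpe proved that their gradient descent scheme, for a manifold known only through samples, approaches a stable local minimiser up to an error that vanishes with the time step and the sampling errors. We give a short, self-contained proof. Local PCA is handled by one least squares inequality and a count of points in balls, and the scheme by one algebraic identity. The deterministic estimate is obtained with its original constants. For random samples the proof gives more: at a fixed time step the limiting error is at most a constant times the PCA radius, and the sampling density need not be continuous.

*Keywords and phrases.* optimisation on manifolds, point clouds, local PCA

*Mathematics Subject Classification.* 65K10, 62H25, 62R30

## 1 Introduction

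High dimensional data often lie on a low dimensional manifold $\mathcal M\subset\mathbb R^D$ that is accessible only through samples $x_1,\dots,x_N$. To minimise an energy $\mathcal E$ over $\mathcal M$ one must then estimate the geometry from these samples.

Hauptmann, Korolev and Thorpe [8] alternate a gradient step along an estimated tangent plane with a step along an estimated normal. Their main result is that the iterates converge to a small neighbourhood of a stable local minimiser. It consists of an estimate in terms of the tangent and normal errors [8, Theorem 2.14], together with its specialisation to random samples [8, Remark 2.15]. We prove both parts without using any result from [8].

**Tangent planes from point cloud samples.** Local principal component analysis (PCA) is usually analysed by perturbing the eigenspaces of a covariance matrix, e.g. [1, 9, 13, 14]. An error proportional to the neighbourhood radius is known for random samples [1, 2] and for dense, separated point sets [4]. The closest work to our treatment is that of Aamari and Levrard [2], from whom we take the idea of comparing the fitted plane with the true plane in the least squares problem. Vu and Lei [15] likewise use optimality in place of the Davis–Kahan theorem.

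**Descent methods on and near manifolds.** Vector fields that combine tangential descent with normal attraction also underlie landing methods [3]. For unknown manifolds, the geometry has been estimated by moving least squares [12], by denoising [10] and, for Fréchet means, by graphs [11]. These works study other algorithms. For the present scheme we know of no proof other than the original.

**Main contributions.** The proof in [8] compares the empirical covariance with a population covariance, expands the latter, bounds the spectral gaps and applies the Davis–Kahan theorem twice. It then proves separate consistency lemmas for the tangent and normal estimates (Theorem 2.6 and Lemmas 2.7–2.10 there). We replace this chain by two observations.

1. If a plane is tilted away from the tangent plane, it fits a fixed fraction of the nearby samples badly. Counting points therefore controls local PCA, with no population covariance or spectral gap.
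2. The estimated normal is an affine function of the point being corrected. The two steps of the scheme can therefore be multiplied out and compared with the exact field at a single base point.

The remaining ingredient is the classical contraction estimate for an Euler step, e.g. [6, Theorem 4]. It is also used in [8], and we claim no simplification of it. In the deterministic case we additionally verify that the intermediate points stay in the ball where the hypotheses hold, which is not checked in [8].

**Organisation of the paper.** Section 2 contains the whole proof. Section 3, which the proof does not need, recovers the second order PCA bound of [8] from the same inequality. Section 4 concludes.

## 2 Convergence on Learned Manifolds

Let $\mathcal M\subset\mathbb R^D$ be a compact $\mathrm C^2$ submanifold without boundary, of dimension $1\le d<D$, and let $\mathcal E$ be differentiable. Near $\mathcal M$ let $P(x)$ be the nearest point of $\mathcal M$, let $n(x)=P(x)-x$, and let $\Pi(x)$ be the orthogonal projection onto the tangent space at $P(x)$. Thus $\Pi(x)n(x)=0$. For a fixed $\lambda>0$ the exact field is
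$$F(x)=-\Pi(x)\nabla\mathcal E(x)+\lambda n(x).$$
All balls are closed. We treat inexact Euler steps for $F$ in Section 2.1, local PCA in Section 2.2 and the learned scheme in Section 2.3.

### 2.1 Inexact Euler steps on known manifolds

We use the stability and step size conditions of [8].

**(A1)** The ball $B=B(\xi^*,R)$, where $\xi^*\in\mathcal M$ and $R>0$, lies in a tubular neighbourhood on which $P$ is defined. On $B$ the field $F$ is $L_F$-Lipschitz, $F(\xi^*)=0$, and $M:=\sup_B\|\nabla\mathcal E\|<\infty$. For some $\mu>0$,
$$\langle x-\xi^*,F(x)\rangle\le-\mu\|x-\xi^*\|^2\qquad\text{for all }x\in B. \tag{2.1}$$
The time step satisfies $0<\tau\le\min\{1/\mu,\ \mu/L_F^2\}$.

In the proofs we translate so that $\xi^*=0$. A small normal vector $w$ at $0$ has $n(w)=-w$ and $\langle w,F(w)\rangle=-\lambda\|w\|^2$. Hence any Lipschitz constant of $n$ on $B$ is at least $1$, and
$$\mu\le\lambda\le L_F,\qquad \lambda\tau\le\lambda\mu/L_F^2\le1. \tag{2.2}$$

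**Lemma 2.1.** *Assume (A1) and $0\le2\delta/\mu\le R$. If $x\in B$ and $\|x'-x-\tau F(x)\|\le\tau\delta$, then*
$$\|x'-\xi^*\|-\frac{2\delta}{\mu}\le\Big(1-\frac{\mu\tau}2\Big)\Big(\|x-\xi^*\|-\frac{2\delta}{\mu}\Big).$$
*In particular $x'\in B$.*

*Proof.* By (A1),
$$\|x+\tau F(x)\|^2\le(1-2\mu\tau+\tau^2L_F^2)\|x\|^2\le(1-\mu\tau)\|x\|^2.$$
So $\|x'\|\le(1-\mu\tau/2)\|x\|+\tau\delta$, which is the claim. ∎

### 2.2 Tangent planes of unknown manifolds

Fix $\varepsilon>0$. For a sample $x_i$, let $\Pi_{i,\varepsilon}$ be the orthogonal projection onto the span of $d$ leading eigenvectors of $\sum_jv_jv_j^\top$. Here $v_j=x_j-x_i$, and sums run over those $j$ with $\|v_j\|<\varepsilon$. Equivalently, $\Pi_{i,\varepsilon}$ minimises $\sum_j\|v_j-\Pi'v_j\|^2$ among orthogonal projections $\Pi'$ of rank $d$.

**(A2)** The manifold is smooth. The samples $x_1,\dots,x_N$ are independent, with a common density $\rho$ on $\mathcal M$ that lies between two positive constants.

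Below, $c,C>0$ depend only on $\mathcal M$ and the bounds on $\rho$, and may change from line to line. By Taylor's theorem and compactness there is $\kappa\ge1$ such that, for $p,q\in\mathcal M$ and $u$ tangent at $p$,
$$\begin{gathered}\|\Pi(q)-\Pi(p)\|_{\rm op}\le\kappa\|q-p\|,\qquad \|(I-\Pi(p))(q-p)\|\le\kappa\|q-p\|^2,\\ \|\exp_p(u)-p-u\|\le\kappa\|u\|^2.\end{gathered} \tag{2.3}$$
Also, a ball of radius $s\le1$ centred on $\mathcal M$ has probability between $cs^d$ and $Cs^d$. We use two further textbook facts.

- A binomial variable with mean $m$ lies in $[m/2,2m]$ with probability at least $1-2e^{-m/8}$ (Chernoff's bound, e.g. [5]).
- If $\Pi,\Pi'$ are orthogonal projections of equal rank, then $\|\Pi'-\Pi\|_{\rm op}=\|(I-\Pi')\Pi\|_{\rm op}$ [7, Section 2.5]. So $\Pi'-\Pi$ attains its norm at a unit vector in the range of $\Pi$.

**Lemma 2.2.** *Assume (A2). With probability at least $1-CNe^{-cN\varepsilon^d}$,*
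$$\|\Pi_{i,\varepsilon}-\Pi(x_i)\|_{\rm F}\le C\varepsilon\qquad\text{for all }i.$$

*Proof.* The left side is at most $\sqrt{2d}$, so we may assume $\varepsilon\le1/(2\kappa)$. A maximal $\varepsilon/16$-separated subset of $\mathcal M$ has at most $C\varepsilon^{-d}$ points. Apply Chernoff's bound to the balls of radii $\varepsilon/16$ and $2\varepsilon$ about these points. Every $p\in\mathcal M$ is within $\varepsilon/16$ of one of them, so
$$\#\{j:x_j\in B(p,\varepsilon/8)\}\ge cN\varepsilon^d,\qquad \#\{j:x_j\in B(p,\varepsilon)\}\le CN\varepsilon^d \tag{2.4}$$
for all $p\in\mathcal M$, except with probability at most $C\varepsilon^{-d}e^{-cN\varepsilon^d}$. We may replace $\varepsilon^{-d}$ by $N$, because the lemma is vacuous when $N\varepsilon^d<1$ and $C$ is large.

Assume (2.4) and fix $i$. Put $\Delta=\Pi_{i,\varepsilon}-\Pi(x_i)$ and $Q=I-\Pi(x_i)$. Choose a unit tangent vector $u$ at $x_i$ with $\|\Delta u\|=\|\Delta\|_{\rm op}$. By (2.3), and (2.4) at $p=\exp_{x_i}(\varepsilon u/2)$, at least $cN\varepsilon^d$ samples satisfy $\|v_j-\varepsilon u/2\|\le\varepsilon/4$. Each of them has $\|v_j\|<\varepsilon$ and $\|\Delta v_j\|\ge\varepsilon\|\Delta\|_{\rm op}/4$.

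On the other hand, minimality gives $\sum_j\|Qv_j-\Delta v_j\|^2\le\sum_j\|Qv_j\|^2$. Expanding the square, we obtain
$$cN\varepsilon^{d+2}\|\Delta\|_{\rm op}^2\le\sum_j\|\Delta v_j\|^2\le2\sum_j\langle Qv_j,\Delta v_j\rangle=2\langle\Delta,W_i\rangle_{\rm F},$$
where $W_i=\sum_jQv_jv_j^\top$. Since $\|\Delta\|_{\rm F}^2\le2d\|\Delta\|_{\rm op}^2$, it follows that
$$\|\Delta\|_{\rm F}\le\frac{C\|W_i\|_{\rm F}}{N\varepsilon^{d+2}}. \tag{2.5}$$
By (2.3) and (2.4), $W_i$ has at most $CN\varepsilon^d$ terms, each of norm at most $\kappa\varepsilon^3$. ∎

### 2.3 Convergence on unknown manifolds

At the iterate $\xi^k$, choose a set $\mathcal I^k$ of sample indices and weights $w_i^k\ge0$ with sum one, and put
$$\widehat\Pi^k=\sum_{i\in\mathcal I^k}w_i^k\Pi_{i,\varepsilon},\qquad m^k=\sum_{i\in\mathcal I^k}w_i^kx_i.$$
Note that $\widehat\Pi^k$ is symmetric with eigenvalues in $[0,1]$. The scheme of [8] is
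$$\begin{aligned}\tilde\xi^{k+1}&=\xi^k-\tau\widehat\Pi^k\nabla\mathcal E(\xi^k),\\ \xi^{k+1}&=\tilde\xi^{k+1}+\tau\lambda\hat n^k,\qquad \hat n^k=(I-\widehat\Pi^k)(m^k-\tilde\xi^{k+1}).\end{aligned} \tag{2.6}$$
Case (a) below is [8, Theorem 2.14]. Case (b) contains its version for random samples, as Remark 2.4 explains.

**Theorem 2.3.** *Assume (A1), let $\xi^k$ be given by (2.6), and suppose that one of the following holds.*

*(a) The map $n$ is $L_n$-Lipschitz on $B$, and*
$$\begin{aligned}\|\widehat\Pi^k-\Pi(\xi^k)\|_{\rm op}&\le\beta&&\text{whenever }\xi^k\in B,\\ \|\hat n^k-n(\tilde\xi^{k+1})\|&\le\gamma&&\text{whenever }\xi^k,\tilde\xi^{k+1}\in B.\end{aligned}$$
*In this case set $\delta=M\beta+\lambda\gamma+\lambda L_nM\tau$.*

*(b) Assumption (A2) holds and the event of Lemma 2.2 occurs. Whenever $\xi^k\in B$,*
$$\operatorname{dist}(\xi^k,\mathcal M)\le r\qquad\text{and}\qquad\|x_i-P(\xi^k)\|\le2\varepsilon\quad\text{for all }i\in\mathcal I^k. \tag{2.7}$$
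*(One may always take $r=R$.) In this case set $\delta=C_0\,\varepsilon\,(M+\lambda(\varepsilon+r))$, where $C_0$ is a sufficiently large constant depending only on $\mathcal M$ and the bounds on $\rho$.*

*If $\|\xi^0-\xi^*\|+2\delta/\mu\le R$, then every $\xi^k$ lies in $B$ and*
$$\|\xi^k-\xi^*\|\le\Big(1-\frac{\mu\tau}2\Big)^k\|\xi^0-\xi^*\|+\frac{2\delta}\mu. \tag{2.8}$$
*Hence $\limsup_k\operatorname{dist}(\xi^k,\mathcal M)\le\limsup_k\|\xi^k-\xi^*\|\le2\delta/\mu$, and $\xi^k\to\xi^*$ in any limit in which $\delta\to0$ and $k\tau\to\infty$.*

*Proof.* Let $e^k=(\xi^{k+1}-\xi^k)/\tau-F(\xi^k)$. It suffices to show that $\|e^k\|\le\delta$ when $\xi^0,\dots,\xi^k\in B$. Lemma 2.1 and induction then give $\xi^k\in B$ and (2.8) for all $k$. The last assertions follow from $\xi^*\in\mathcal M$ and $(1-\mu\tau/2)^k\le\exp(-\mu k\tau/2)$.

Write $A=\widehat\Pi^k$, $\Pi=\Pi(\xi^k)$, $p=P(\xi^k)$ and $g=\nabla\mathcal E(\xi^k)$.

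**Case (b).** Multiply out (2.6) and use $n(\xi^k)=(I-\Pi)(p-\xi^k)$ to get
$$e^k=(\Pi-A)\big(g+\lambda(m^k-\xi^k)\big)+\lambda(I-\Pi)(m^k-p)+\lambda\tau(I-A)Ag. \tag{2.9}$$
Averaging the bounds in Lemma 2.2, (2.3) and (2.7) over $\mathcal I^k$ gives
$$\|\Pi-A\|_{\rm op}\le C\varepsilon,\qquad\|m^k-\xi^k\|\le2\varepsilon+r,\qquad\|(I-\Pi)(m^k-p)\|\le4\kappa\varepsilon^2.$$
The matrix $(I-A)A=(I-A)(A-\Pi)+(\Pi-A)\Pi$ also has norm at most $C\varepsilon$. Since $\lambda\tau\le1$, we get $\|e^k\|\le\delta$. This completes case (b).

**Case (a).** If $\tilde\xi^{k+1}\in B$, the three terms of
$$e^k=(\Pi-A)g+\lambda\big(n(\tilde\xi^{k+1})-n(\xi^k)\big)+\lambda\big(\hat n^k-n(\tilde\xi^{k+1})\big) \tag{2.10}$$
have norms at most $M\beta$, $\lambda L_nM\tau$ and $\lambda\gamma$, so $\|e^k\|\le\delta$. This finishes the proof if the hypotheses are taken to apply at $\tilde\xi^{k+1}$, as they are in the proof in [8]. We now verify that they do apply.

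**The intermediate points in case (a).** First, $\mu R\le M$. Indeed, let $q\ne0$ be a point of $\mathcal M\cap B$ of largest norm. If $\|q\|<R$, then the vector $q$ is normal to $\mathcal M$ at $q$, so $\langle q,F(q)\rangle=0$, contradicting (2.1). Thus $\|q\|=R$, and (2.1) gives $\mu R\le\|F(q)\|\le M$. In particular $\lambda\gamma\le\delta\le M$.

Since $\lambda L_n\ge\mu$, we have $\tau M\le\delta/\mu$, and so $\tilde\xi^1\in B$. Suppose inductively that $\xi^k$ and $y=\tilde\xi^{k+1}$ lie in $B$. Put $\eta=\lambda\tau$, which lies in $[\mu\tau,1]$ by (2.2), and let $x=\xi^{k+1}$ and $z=y+\eta n(y)$. Both $x$ and $z$ lie in $B$ by Lemma 2.1; for $z$, omit the last term of (2.10).

The point $z$ is on the segment from $y$ to $P(y)$, so $n(z)=(1-\eta)n(y)$. Also $\|x-z\|\le\eta\gamma\le\tau M$. Therefore
$$\|\eta n(x)-(1-\eta)(x-y)\|=\eta\|n(x)-(1-\eta)\hat n^k\|\le\eta(L_n\tau M+\gamma)=\tau(\delta-M\beta).$$
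Let $G=\Pi(x)\nabla\mathcal E(x)=\lambda n(x)-F(x)$. As $G\perp n(x)$, we have $\|G\|\le\|F(x)\|\le L_F\|x\|$. Using (A1), the last display, $2\langle x,y-x\rangle\le\|y\|^2-\|x\|^2$ and $2\delta\le\mu R$, we find
$$\begin{aligned}\|x-\tau G\|^2&\le(1-\mu\tau)\|x\|^2-2\eta\langle x,n(x)\rangle\\ &\le(\eta-\mu\tau)\|x\|^2+(1-\eta)\|y\|^2+2\tau(\delta-M\beta)R\\ &\le R^2-2\tau M\beta R.\end{aligned}$$
Thus $\|x-\tau G\|\le R-\tau M\beta$. Since $\tilde\xi^{k+2}$ is within $\tau M\beta$ of $x-\tau G$, it lies in $B$. ∎

**Remark 2.4.** For random samples, [8] assumes $\rho\in\mathrm C^2$, $\operatorname{dist}(\xi^k,\mathcal M)\le r$ and $\|x_i-\xi^k\|\le\varepsilon$ for $i\in\mathcal I^k$. The last condition forces $\|\xi^k-P(\xi^k)\|\le\varepsilon$, so (2.7) holds. For $C\varepsilon^d<\alpha<1$, the conclusion there is (2.8) with probability at least $1-CNe^{-cN\alpha\varepsilon^d}$ and with $\delta$ of order
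$$M(\alpha+\varepsilon+r)+\lambda(r+\tau M+\varepsilon)(r+\tau M+\varepsilon+\alpha)+\lambda L_nM\tau.$$
This is at least $\varepsilon(M+\lambda(\varepsilon+r))$, so case (b) implies that result.

If $\sum_NN e^{-cN\varepsilon_N^d}<\infty$, the Borel–Cantelli lemma shows that almost surely the event in case (b) occurs for all large $N$. Taking $\varepsilon_N$ to be a large multiple of $(\log N/N)^{1/d}$, with neighbours satisfying (2.7), gives a limiting error $O((\log N/N)^{1/d})$ at a fixed time step.

## 3 Second Order Accuracy of Local PCA

In Lemma 2.2 we bounded $W_i$ term by term. Using the cancellation of odd moments instead, as is familiar from [13, 14] and [8], recovers [8, Theorem 2.6]. That theorem assumes $\rho\in\mathrm C^2$ and $\alpha>C\varepsilon^d$. A Lipschitz density suffices here, and constants may now depend on its Lipschitz constant.

We need Bernstein's inequality [5]: for independent centred variables $Y_j$ with $|Y_j|\le b$ and $\sum_j\mathbb EY_j^2\le V$,
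$$\mathbb P\Big(\Big|\sum_jY_j\Big|>s\Big)\le2\exp\Big(-\frac{s^2}{2V+2bs/3}\Big).$$

**Proposition 3.1.** *Assume (A2) with $\rho$ Lipschitz, and let $0<\alpha<1$. With probability at least $1-CNe^{-cN\alpha\varepsilon^d}$,*
$$\|\Pi_{i,\varepsilon}-\Pi(x_i)\|_{\rm F}\le\alpha+C\varepsilon^2\qquad\text{for all }i.$$

*Proof.* We may again assume that $\varepsilon$ is small. Conditionally on $x_i$, the matrix $W_i$ is a sum of $N-1$ independent copies of $Z=Qvv^\top\mathbf 1_{\{\|v\|<\varepsilon\}}$, where $x_i+v$ has density $\rho$. We have $\|Z\|_{\rm F}\le\kappa\varepsilon^3$ and $\mathbb E\|Z\|_{\rm F}^2\le C\varepsilon^{d+6}$.

To bound the mean, write $\mathcal M$ near $x_i$ as a graph $v=u+h(u)$ over the tangent space. Then $h(u)=h_2(u)+O(\|u\|^3)$ with $h_2$ homogeneous quadratic, and $u$ has density $\rho(x_i)+O(\|u\|)$, uniformly in $x_i$. The region $\{u:\|v\|<\varepsilon\}$ lies between the balls of radii $\varepsilon-C\varepsilon^3$ and $\varepsilon$, and on it $Z=h_2(u)u^\top+O(\varepsilon^4)$. Hence
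$$\mathbb EZ=\rho(x_i)\int_{\|u\|<\varepsilon}h_2(u)u^\top\,\mathrm du+O(\varepsilon^{d+4})=O(\varepsilon^{d+4}),$$
because the integrand is odd.

Let $t\ge\varepsilon^2$. Bernstein's inequality, applied to each entry with $s=tN\varepsilon^{d+2}$, gives $\|W_i\|_{\rm F}\le CtN\varepsilon^{d+2}$ except with probability at most
$$C\exp\Big(-\frac{cN\varepsilon^dt^2}{\varepsilon^2+t\varepsilon}\Big)\le Ce^{-cN\varepsilon^dt/2}.$$
When this bound and (2.4) hold, (2.5) gives $\|\Pi_{i,\varepsilon}-\Pi(x_i)\|_{\rm F}\le C_1t$ for a constant $C_1$. Take $t=\varepsilon^2+\alpha/C_1$, sum the failure probabilities over $i$, and add that of (2.4). ∎

## 4 Summary and Conclusions

For random samples, the convergence theorem of [8] follows from the least squares bound (2.5), the identity (2.9) and the contraction of an Euler step. The only probabilistic input is the count (2.4). The argument also shows that the limiting error vanishes with the PCA radius alone, so the time step need not tend to zero.

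## References

[1] E. Aamari and C. Levrard. Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. *Discrete Comput. Geom.* 59 (2018), 923–971.

[2] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47 (2019), 177–204.

[3] P. Ablin and G. Peyré. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS* (2022). arXiv:2102.07432.

[4] D. Attali and A. Lieutier. Delaunay-like triangulation of smooth orientable submanifolds by $\ell_1$-norm minimization. arXiv:2203.06008 (2022).

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] F. Bullo, P. Cisneros-Velarde, A. Davydov and S. Jafarpour. From contraction theory to fixed point algorithms on Riemannian and non-Euclidean spaces. arXiv:2110.03623 (2021).

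[7] G. H. Golub and C. F. Van Loan. *Matrix Computations*, 4th ed. Johns Hopkins University Press, 2013.

[8] A. Hauptmann, Y. Korolev and M. Thorpe. Gradient descent on point clouds and applications in learned operator correction. arXiv:2608.06267 (2026).

[9] D. N. Kaslovsky and F. G. Meyer. Non-asymptotic analysis of tangent space perturbation. *Inf. Inference* 3 (2014). arXiv:1111.4601.

[10] A. Kharitenko, Z. Shen, R. de Santi, N. He and F. Dörfler. Landing with the score: Riemannian optimization through denoising. arXiv:2509.23357 (2025).

[11] I. McPherson and M. Maggioni. Computing Fréchet means on unknown submanifolds of Riemannian manifolds. arXiv:2610.22592 (2026).

[12] B. Shustin, H. Avron and B. Sober. Manifold free Riemannian optimization. arXiv:2209.03269 (2022).

[13] A. Singer and H.-T. Wu. Vector diffusion maps and the connection Laplacian. *Comm. Pure Appl. Math.* 65 (2012), 1067–1144.

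[14] H. Tyagi, E. Vural and P. Frossard. Tangent space estimation for smooth embeddings of Riemannian manifolds. *Inf. Inference* 2 (2013), 69–114.

[15] V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41 (2013), 2905–2947.
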